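# A Short Proof of the Indirect Rate-Distortion Characterization for Semantic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Shao, Zhang and Poor determined the least rate at which an observation can be described so that both the observation and a hidden state are reproduced within given distortions. Their proof reduces the problem to the lossy source coding theorem with several constraints, which it then quotes. We give a short proof that assumes no coding theorem. The converse is a sum over the codebook followed by Jensen's inequality. The direct part adds codewords one at a time until none is worth adding, and needs no random codebook. The argument covers general alphabets and unbounded distortion measures. The same sum over the codebook yields the log-determinant formula for Gaussian observations, without differential entropy.

## I. Introduction

A semantic source, in the sense of Liu, Shao, Zhang and Poor [1], is a pair $(S,X)$ of an intrinsic state and an extrinsic observation. An encoder sees only the observation, and a decoder must reproduce both. The main theorem of [1] identifies the least rate with the least value of $I(X;\hat S,\hat X)$ under two distortion constraints. Its second theorem evaluates this rate for a Gaussian observation.

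Removing the state from the problem takes one conditional expectation. The difficulty lies in the coding theorem that remains, which [1] cites. We prove the whole result from the operational definition, using Jensen's inequality and the weak law of large numbers. There are three simplifications.

- **Converse.** We sum a product of densities over the codebook and apply Jensen's inequality once. This replaces the entropy bound, the chain rule, the comparison of conditional entropies and the convexity step.
- **Direct part.** We add a codeword whenever it covers new probability greater than $1/M$. There is no random codebook, no estimate of the chance that all codewords miss, and no extraction of a single codebook that meets both constraints.
- **Gaussian observation.** The same converse inequality gives the log-determinant bound directly for each code. Data processing, differential entropy and the maximum entropy theorem are not used.

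After a review of earlier work, Section II fixes the notation. Section III states the general theorem, Section IV treats the Gaussian case, and Section V concludes. The appendices contain the complete proofs.

### A. Related Works

The conversion of an indirect distortion measure into a direct one is classical [3], [4], [5], and we use it as [1] does. The usual proof of the remaining coding theorem is Shannon's [6], [7, Ch. 10], which combines random coding with a chain of information inequalities. A recent formalization for finite alphabets [8] also follows this route. The likelihood encoder [9] gives a brief direct part once the soft-covering lemma is available. The strong functional representation lemma [10] gives another, which rests on a Poisson construction, a Carathéodory argument and a passage from variable to fixed length.

Enlarging a code until it cannot be enlarged is Feinstein's idea [11]. The closest precedent for our direct part is the finite-alphabet argument in [12, Ch. 7], which uses typical sequences and a maximal channel code for the backward test channel; see also [13]. Comparing a greedy cover with a fractional one is familiar from [14], and distortion balls are selected greedily in [15]. Our stopping rule refers only to source probability, so the bound on the codebook size is immediate and no channel code is involved.

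Lemma 1 below is an inequality of Kraft type. Such inequalities underlie the converses of Kontoyiannis [16] and of Kostina and Verdú [17], where the summed function comes from the solution of the rate-distortion optimization. Merhav [18] obtains the Shannon lower bound from an extended Kraft inequality and Jensen's inequality, which is the closest precedent for our Gaussian converse. In the general converse we sum the density induced by the code itself, so no optimizer or Lagrange multiplier is needed.

The shortest earlier derivation of the Gaussian formula known to us is in the appendix of [2]. We take from it the conditional mean and the backward test channel. The contribution of the present paper is the short route through these known devices.

## II. System Model and Problem Formulation

The pairs $(S_i,X_i)$ are independent copies of $(S,X)$, whose law is $P_X(dx)\,p(ds|x)$. The alphabets are arbitrary measurable spaces in which points are measurable. The distortion measures $d_s(s,\hat s)$ and $d_o(x,\hat x)$ are measurable, take values in $[0,\infty)$, and extend to blocks by averaging. Logarithms are to base 2, and $\inf\emptyset=\min\emptyset=\infty$.

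Write $y=(\hat s,\hat x)$ and $\mathbf D=(D_s,D_o)\in[0,\infty)^2$. Operations and inequalities on pairs are componentwise, and a scalar added to a pair is added to both components.

An *$(n,M)$ code* is a measurable map $X^n\mapsto Y^n=(\hat S^n,\hat X^n)$ with at most $M$ values, called codewords. As in [1], a rate $\rho\ge0$ is *achievable* at $\mathbf D$ if, for every $\epsilon>0$ and all large $n$, some $(n,2^{\lfloor n(\rho+\epsilon)\rfloor})$ code satisfies

$$
\big(\mathbb E\,d_s(S^n,\hat S^n),\ \mathbb E\,d_o(X^n,\hat X^n)\big)\le \mathbf D+\epsilon. \tag{1}
$$

The semantic rate distortion function $R(\mathbf D)$ is the infimum of the achievable rates.

Define

$$
\hat d_s(x,\hat s)=\int d_s(s,\hat s)\,p(ds|x),\qquad \mathbf d(x,y)=\big(\hat d_s(x,\hat s),\ d_o(x,\hat x)\big).
$$

Given $X^n$, the letter $\hat S_i$ is fixed and $S_i$ has law $p(\cdot|X_i)$. Hence $\mathbb E\,d_s(S_i,\hat S_i)=\mathbb E\,\hat d_s(X_i,\hat S_i)$, and (1) is equivalent to

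$$
\mathbb E\,\mathbf d(X^n,Y^n)\le\mathbf D+\epsilon. \tag{2}
$$

A *test channel* generates $Y=(\hat S,\hat X)$ from $X$ alone, so that $S\leftrightarrow X\leftrightarrow Y$ is a Markov chain. Its *density* is $r=dP_{XY}/d(P_X\times P_Y)$, and by definition

$$
I(X;Y)=\mathbb E\log r(X,Y)\in[0,\infty],
$$

with $I(X;Y)=\infty$ if there is no density. Since $t\log t\ge-1$, the negative part of $\log r(X,Y)$ is always integrable. Thus $\log r(X,Y)$ is integrable whenever $I(X;Y)<\infty$.

## III. Semantic Rate Distortion Function

The single-letter expression of [1] is

$$
J(\mathbf D)=\inf\big\{I(X;\hat S,\hat X):\ \mathbb E\,\hat d_s(X,\hat S)\le D_s,\ \ \mathbb E\,d_o(X,\hat X)\le D_o\big\}, \tag{3}
$$

where the infimum is over test channels. It is nonincreasing, so $J(\mathbf D^+)=\lim_{\epsilon\downarrow0}J(\mathbf D+\epsilon)$ exists and is at most $J(\mathbf D)$.

A *reference letter* is a letter $y_0$ with $\mathbb E\,\mathbf d(X,y_0)<\infty$. Its existence is the customary hypothesis for general alphabets [19]. It holds automatically for finite alphabets, for bounded distortion measures and in Section IV. Corollary 1 below removes it.

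**Theorem 1** ([1, Theorem 1]). *If a reference letter exists, then for every $\mathbf D$,*

$$
R(\mathbf D)=J(\mathbf D^+). \tag{4}
$$

*In particular:*

*(a) For finite alphabets, $R(\mathbf D)=J(\mathbf D)$ for every $\mathbf D$, and the infimum in (3) is a minimum.*

*(b) For arbitrary alphabets, $R(\mathbf D)=J(\mathbf D)$ whenever $J(\mathbf D-\eta)<\infty$ for some $\eta>0$.*

*Proof:* See Appendix I. $\square$

Both directions rest on the product $\prod_i r(X_i,y_i)$. For a fixed word $y^n$ it has mean one. An encoder that chooses among $M$ words can therefore raise its mean to at most $M$, which gives the converse.

Under the test channel, the same product is rarely much larger than $2^{nI(X;Y)}$. Consequently, every source set of appreciable probability meets some distortion ball in probability at least about $2^{-nI(X;Y)}$. A greedy covering with a smaller threshold cannot stop while such a set is uncovered, which gives the direct part.

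In [1] the formula is written with a minimum and without hypotheses, as in (a). On infinite alphabets the qualifications in Theorem 1 cannot simply be omitted.

- Let $S=X$ be Cauchy, with squared error for both distortions. Every code has infinite distortion, so $R\equiv\infty$. Yet $X$ rounded to the nearest integer has finite entropy, so $J(\frac14,\frac14)<\infty$.
- Let $X$ be a fair bit and $d_s=0$. Let $\hat x=(b,k)\in\{0,1\}\times\{1,2,\dots\}$ and $d_o(x,\hat x)=\mathbf 1\{x\ne b\}+1/k$. At $D_o=0$, rate 1 is achievable but no test channel is feasible, so the limit in (4) is needed. For $0<D_o<\frac12$, the infimum in (3) is the binary rate distortion function $1-h_2(D_o)$, and it is not attained.

The same proof gives a formula that holds for every source. Let $R_0$ be the infimum of $\frac1k\log M_0$ over all $(k,M_0)$ codes whose two expected distortions are finite. A reference letter makes $R_0=0$.

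**Corollary 1.** *For every semantic source and every $\mathbf D$,*

$$
R(\mathbf D)=\max\{R_0,\ J(\mathbf D^+)\}.
$$

*Proof:* See Appendix III. $\square$

The proofs never use the fact that $\mathbf d$ has exactly two components. They apply unchanged to the variants in [1] with several intrinsic states or with one weighted constraint.

## IV. Gaussian Observation with a Linear State

Let $X\sim\mathcal N(0,\mathbf K_X)$ take values in $\mathbb R^m$, and let $S=\mathbf HX+Z$. Here $\mathbf H$ is any $l\times m$ matrix. The vector $Z$ is independent of $X$, has mean zero and covariance $\mathbf K_Z$, and need not be Gaussian. Both distortion measures are squared Euclidean distance.

**Theorem 2** ([1, Theorem 2]). *If $\mathbf K_X\succ0$, then for every $(D_s,D_o)$,*

$$
R(D_s,D_o)=\min_{\mathbf\Delta}\ \frac12\log\frac{\det\mathbf K_X}{\det\mathbf\Delta},
$$

*where the minimum is over symmetric matrices satisfying*

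$$
0\prec\mathbf\Delta\preceq\mathbf K_X,\qquad \operatorname{tr}(\mathbf H\mathbf\Delta\mathbf H^{\top})\le D_s-\operatorname{tr}\mathbf K_Z,\qquad \operatorname{tr}\mathbf\Delta\le D_o. \tag{5}
$$

*Proof:* See Appendix II. $\square$

Only the direct part of Theorem 1 is used. For the converse we attach an error covariance $\mathbf\Delta$ to each code and take $r$ to be a ratio of two Gaussian densities. The mean of $\log r$ then depends only on second moments, so there is no need to show first that Gaussian reproductions are optimal.

If $\mathbf K_X$ is singular, no matrix satisfies (5), and the formula must be read on the range of $\mathbf K_X$. Write $X=\mathbf AX'$, where the columns of $\mathbf A$ form an orthonormal basis of that range. Projecting $\hat X$ onto the range does not increase $d_o$. Hence $R(\mathbf D)$ is given by Theorem 2 for the observation $X'$ and the matrix $\mathbf{HA}$.

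## V. Conclusion

The characterization of [1] follows from one counting inequality and one stopping rule, and the same two steps give its Gaussian form. The weighted reverse water-filling solution in [1] concerns only the program in Theorem 2, so it applies as before. Like random coding, the greedy construction proves existence and does not provide an efficient encoder.

## Appendix I. Proof of Theorem 1

Throughout the appendices, $Q$ is uniform on $\{1,\dots,n\}$ and independent of the source. Thus $X_Q$ has law $P_X$.

### A. Converse

**Lemma 1.** *Let $Y^n$ be a function of $X^n$ with values in a set $\mathcal C$ of at most $M$ words. Let $r\ge0$ satisfy $\mathbb E\,r(X,y)=1$ for every letter $y$ occurring in $\mathcal C$. If $\log r(X_Q,Y_Q)$ is integrable, then*

$$
\mathbb E\log r(X_Q,Y_Q)\le\frac1n\log M .
$$

*Proof:* By Jensen's inequality and the independence of the $X_i$,

$$
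2^{\,n\,\mathbb E\log r(X_Q,Y_Q)}\le\mathbb E\prod_{i=1}^n r(X_i,Y_i)\le\sum_{y^n\in\mathcal C}\mathbb E\prod_{i=1}^n r(X_i,y_i)=|\mathcal C|\le M.\qquad\square
$$

Let $\rho$ be achievable, and take a code satisfying (2) with $\frac1n\log M\le\rho+\epsilon$. We may assume that every codeword has positive probability.

The pair $(X_Q,Y_Q)$ defines a test channel with finitely many outputs, and $\mathbb E\,\mathbf d(X_Q,Y_Q)\le\mathbf D+\epsilon$. Its density

$$
r(x,y)=\frac{\Pr(Y_Q=y\mid X_Q=x)}{\Pr(Y_Q=y)}
$$

is bounded and satisfies $\mathbb E\,r(X,y)=1$. Lemma 1 gives

$$
J(\mathbf D+\epsilon)\le I(X_Q;Y_Q)\le\rho+\epsilon .
$$

Letting $\epsilon\downarrow0$ proves $J(\mathbf D^+)\le R(\mathbf D)$.

### B. Achievability

Let $J(\mathbf D^+)\le\rho<\infty$ and fix $\epsilon>0$. Let $P$ be the law of $X^n$, and put

$$
M=2^{\lfloor n(\rho+3\epsilon)\rfloor},\qquad B(y^n)=\{x^n:\mathbf d(x^n,y^n)\le\mathbf D+2\epsilon\}.
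$$

*The code.* Start with $U=\mathcal X^n$. As long as some word $y^n$ has $P(U\cap B(y^n))>1/M$, map the points of $U\cap B(y^n)$ to $y^n$ and delete them from $U$. The total probability is one, so this stops after at most $M-1$ steps. At that point

$$
P\big(U\cap B(y^n)\big)\le 1/M\qquad\text{for every }y^n. \tag{6}
$$

Map the remaining set $U$ to $(y_0,\dots,y_0)$. This defines an $(n,M)$ code.

*The remaining set is small.* Since $J(\mathbf D+\epsilon)\le\rho$, there is a test channel, not depending on $n$, with $I(X;Y)<\rho+\epsilon$ and $\mathbb E\,\mathbf d(X,Y)\le\mathbf D+\epsilon$. Let $r$ be its density, and let $(X_i,\tilde Y_i)$ be independent copies of $(X,Y)$. By the weak law of large numbers, the event

$$
G=\Big\{X^n\in B(\tilde Y^n),\ \ \prod_{i=1}^n r(X_i,\tilde Y_i)\le2^{n(\rho+\epsilon)}\Big\}
$$

has probability tending to one. The product is the density of $(X^n,\tilde Y^n)$ with respect to $P\times P_Y^n$. Therefore, by (6),

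$$
P(U)\le\Pr(G^c)+2^{n(\rho+\epsilon)}\int P\big(U\cap B(y^n)\big)\,P_Y^n(dy^n)\le\Pr(G^c)+2^{1-2n\epsilon}\longrightarrow0 .
$$

*The distortion.* Outside $U$, the distortion is at most $\mathbf D+2\epsilon$. On $U$, apply $a\le t+(a-t)^+$ to each letter. For every $t>0$ the code satisfies

$$
\mathbb E\,\mathbf d(X^n,Y^n)\le\mathbf D+2\epsilon+tP(U)+\mathbb E\big(\mathbf d(X,y_0)-t\big)^+ . \tag{7}
$$

Since $\mathbf d(X,y_0)$ is integrable, we can choose $t$ so that the last term is at most $\epsilon/2$. The right side is then at most $\mathbf D+3\epsilon$ for all large $n$. As $\epsilon$ was arbitrary, $\rho$ is achievable. This proves (4).

### C. Removing the Limit

It remains to show $J(\mathbf D)\le J(\mathbf D^+)$ in cases (a) and (b). We may assume $J(\mathbf D^+)<\infty$.

(a) The test channels form a compact set on which $I(X;Y)$ and $\mathbb E\,\mathbf d(X,Y)$ are continuous. Take a minimizer for each $\mathbf D+1/k$. Any limit point as $k\to\infty$ is feasible for $\mathbf D$ and has mutual information $J(\mathbf D^+)$.

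(b) For fixed $P_X$, mutual information is convex in the test channel [20, Ch. 5]. Mixing channels that are feasible for $\mathbf D+\epsilon$ and for $\mathbf D-\eta$ gives

$$
J(\mathbf D)\le\frac{\eta}{\eta+\epsilon}J(\mathbf D+\epsilon)+\frac{\epsilon}{\eta+\epsilon}J(\mathbf D-\eta).
$$

Let $\epsilon\downarrow0$. $\square$

## Appendix II. Proof of Theorem 2

Here $\hat d_s(x,\hat s)=\|\mathbf Hx-\hat s\|^2+\operatorname{tr}\mathbf K_Z$, so $y_0=(0,0)$ is a reference letter. Let $\phi_{\mathbf\Delta}$ be the density of $\mathcal N(0,\mathbf\Delta)$, and put

$$
r_{\mathbf\Delta}(x,v)=\frac{\phi_{\mathbf\Delta}(x-v)}{\phi_{\mathbf K_X}(x)},\qquad F(\mathbf\Delta)=\frac12\log\frac{\det\mathbf K_X}{\det\mathbf\Delta},
$$

$$
\mathbf c(\mathbf\Delta)=\big(\operatorname{tr}(\mathbf H\mathbf\Delta\mathbf H^{\top})+\operatorname{tr}\mathbf K_Z,\ \operatorname{tr}\mathbf\Delta\big).
$$

Clearly $\mathbb E\,r_{\mathbf\Delta}(X,v)=1$ for every $v$. Moreover, every random vector $V$ with $\mathbb E(X-V)(X-V)^{\top}=\mathbf\Delta\succ0$ satisfies

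$$
\mathbb E\log r_{\mathbf\Delta}(X,V)=F(\mathbf\Delta), \tag{8}
$$

because the quadratic forms $X^{\top}\mathbf K_X^{-1}X$ and $(X-V)^{\top}\mathbf\Delta^{-1}(X-V)$ both have mean $m$.

### A. Achievability

Let $\mathbf\Delta$ satisfy (5). Write $X=V+N$ with independent $V\sim\mathcal N(0,\mathbf K_X-\mathbf\Delta)$ and $N\sim\mathcal N(0,\mathbf\Delta)$, where $V$ may be degenerate.

The test channel with output $Y=(\mathbf HV,V)$ has expected distortion $\mathbf c(\mathbf\Delta)\le\mathbf D$. Given $Y=(\hat s,\hat x)$, the vector $X$ has density $\phi_{\mathbf\Delta}(x-\hat x)$, so the density of the test channel is $r_{\mathbf\Delta}(x,\hat x)$. By (8), $I(X;Y)=F(\mathbf\Delta)$. Appendix I-B now gives $R(\mathbf D)\le F(\mathbf\Delta)$.

### B. Converse

Suppose $\rho=R(\mathbf D)<\infty$. For $\epsilon>0$, take a code satisfying (2) with $\frac1n\log M\le\rho+\epsilon$, and set

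$$
V_i=\mathbb E[X_i\mid Y^n],\qquad \mathbf\Delta_\epsilon=\mathbb E(X_Q-V_Q)(X_Q-V_Q)^{\top}.
$$

Each $X_i-V_i$ is orthogonal to all functions of $Y^n$. Hence

$$
\mathbf K_X=\mathbf\Delta_\epsilon+\mathbb E\,V_QV_Q^{\top},
$$

$$
\mathbb E\,\mathbf d(X^n,Y^n)=\mathbf c(\mathbf\Delta_\epsilon)+\big(\mathbb E\|\mathbf HV_Q-\hat S_Q\|^2,\ \mathbb E\|V_Q-\hat X_Q\|^2\big).
$$

It follows that $\mathbf\Delta_\epsilon\preceq\mathbf K_X$ and $\mathbf c(\mathbf\Delta_\epsilon)\le\mathbf D+\epsilon$. Also $\mathbf\Delta_\epsilon\succ0$: for $a\ne0$, the nondegenerate Gaussian variable $a^{\top}X_Q$ cannot almost surely equal the finitely valued $a^{\top}V_Q$.

The word $V^n$ is a function of $X^n$ with at most $M$ values. Lemma 1, applied to $V^n$ and $r_{\mathbf\Delta_\epsilon}$, together with (8), gives

$$
F(\mathbf\Delta_\epsilon)\le\rho+\epsilon .
$$

The set $\{0\preceq\mathbf\Delta\preceq\mathbf K_X\}$ is compact, so the matrices $\mathbf\Delta_\epsilon$ have a limit point $\mathbf\Delta$ in it as $\epsilon\downarrow0$. This point has $\mathbf c(\mathbf\Delta)\le\mathbf D$ and $\det\mathbf\Delta\ge2^{-2\rho}\det\mathbf K_X>0$. It therefore satisfies (5), with $F(\mathbf\Delta)\le R(\mathbf D)$. By Part A, it is a minimizer and equality holds.

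Finally, if $R(\mathbf D)=\infty$, Part A shows that (5) has no solution. $\square$

## Appendix III. Proof of Corollary 1

The definition of achievability gives $R(\mathbf D)\ge R_0$. Appendix I-A did not use the reference letter, so also $R(\mathbf D)\ge J(\mathbf D^+)$.

Conversely, suppose $\rho=\max\{R_0,J(\mathbf D^+)\}$ is finite. We repeat Appendix I-B and change only the treatment of the remaining set $U$.

Fix a $(k,M_0)$ code with finite expected distortions and $\log M_0\le k(\rho+\epsilon)$. For $n\ge k$, cover $\{1,\dots,n\}$ by $b=\lceil n/k\rceil$ windows of $k$ consecutive positions, allowing the last two to overlap. When $X^n\in U$, apply the short code to each window, and let each position take its output from the first window containing it. For large $n$, the total number of codewords is at most

$$
M+M_0^{\,b}\le2^{\lfloor n(\rho+4\epsilon)\rfloor}.
$$

Let $\mathbf W_j$ be the value of $\mathbf d$ obtained by applying the short code to the $j$th window of $X^n$. The pairs $\mathbf W_j$ are identically distributed and integrable. On $U$ the block distortion is at most $\frac kn\sum_j\mathbf W_j$, and $kb/n\le2$. Thus (7) becomes

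$$
\mathbb E\,\mathbf d(X^n,Y^n)\le\mathbf D+2\epsilon+2tP(U)+2\,\mathbb E(\mathbf W_1-t)^+ .
$$

Taking first $t$ and then $n$ large shows that $\rho$ is achievable. $\square$
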